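\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\nRA}{\ensuremath{\mathcal{RA}^{\mathsf{N}}}}
\newcommand{\FOLe}{\ensuremath{\mathcal{FOL}^{\varepsilon}}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\ar}{\operatorname{ar}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Optimal Translations between Relational Algebra and Calculus\\
with SQL Null Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franconi and Tessaris extended Codd's theorem to SQL null values under set
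semantics. Their translation from algebra to calculus handles one answer tuple
at a time, and it is exponential even over a fixed schema. We determine, up to
constant factors, the worst-case size of the translation in both directions, for
queries whose answers may contain nulls. An algebra expression of size $n$ over
$m$ relation symbols of arity at most $r$ has an equivalent domain independent
formula of size $O(r(n+m2^r))$, which may use two additional constants. This
bound is linear over a fixed schema, and it is optimal. From domain independent
formulae to the algebra, the optimal size is $\Theta(n^3)$ when the signature may
grow with the formula. It is $\Theta(n^2)$ when subexpressions may be shared, and
also over a fixed finite signature containing two binary relations. The cubic and
quadratic lower bounds hold on finite databases without nulls, so they apply to
Codd's original theorem as well.
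\end{abstract}

\section{Codd's Theorem and the Size of Queries}
\label{sec:intro}

This paper studies how much a query must grow when it is moved between relational
algebra and relational calculus in the presence of SQL null values.
\citet{FT22} introduced an algebra \nRA, which models the behaviour of nulls in
first-order SQL, and a calculus \FOLe, in which the null is a term that denotes
no element of the domain. Their main theorem extends that of \citet{Codd72}:
\nRA\ and the domain independent fragment of \FOLe\ have the same expressive
power. It is proved by reducing the membership of a given tuple in an answer to
the truth of a closed formula, and the truth of a closed formula to the
non-emptiness of an answer.

Consider first a table \texttt{r} with one nullable column, and the expression
\[
\pi_{\emptyset}(\underbrace{\texttt{r}\times\cdots\times\texttt{r}}_{l}).
\]
A quantified variable of \FOLe\ always has a value, so it cannot stand for a
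column that may be null. The translation of \citeauthor{FT22} therefore lists all
the sets of projected-out columns that might be null, and here it produces $2^l$
disjuncts. This particular query obviously has a short formula. One would like to
know whether every query has one, or whether removing the null from the domain
has an exponential price.

Consider now a formula that chooses values $x_1,\dots,x_K$, goes through $d$
nested negations, and looks at $x_1,\dots,x_K$ again only at the innermost level.
The formula has size $O(K+d)$, since carrying a variable through a negation costs
nothing. The algebra expresses negation by a difference, and both operands of a
difference have to produce all the columns being carried. The textbook
translation \citep[Chapter~5]{AHV95} thus rebuilds $K$ copies of the active domain
at each of the $d$ levels. If the active domain is collected from $m$ tables, the
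result has size about $Kdm$. One would like to know whether a better translation
can avoid this product.

We answer both questions in Theorem~\ref{th:main}, for set semantics and with size
measured in symbols. The exponential growth in the first example can always be
avoided. Using two constants, an expression of size $n$ over $m$ relation symbols
of arity at most $r$ can be translated into one formula of size $O(r(n+m2^r))$
that defines the whole answer, including the tuples with nulls. This bound is
optimal. The product in the second example cannot be avoided. There are domain
independent sentences of size $O(K+d+m)$, over $m+1$ binary relations, such that
every equivalent expression mentions a table at least $Km(d-1)/2$ times. This
lower bound is our main contribution. It uses no nulls, and it matches the upper
bound in each of its three parameters.

\medskip
Several authors have compared the sizes of queries under different treatments of
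nulls. \citet{LP23} translate between three-valued and two-valued SQL with linear
growth, keeping the null as a value. \citet{Wang23} argues informally for a linear
simulation by a null-free semantics that adds row identifiers to the database,
and \citet{ALM26} advocate a decomposition of the same kind. The calculus \FOLe\
has neither a null element nor row identifiers. Our upper bounds are built from
known devices. Representing an optional value by a value and a flag is standard,
and it is used for database queries by \citet{CR21}. Merging many occurrences of a
subformula into one goes back to the complexity theory of logical theories
\citep{FR79,Avigad03}. Our translation into the algebra is the active domain
translation, adapted to nulls.

Recent work on Codd's theorem itself concerns expressive power over semirings
\citep{BKN25} and the cost of evaluating the translated query \citep{RBKT23}. The
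closest result on size is by \citet{UN26}, who prove an exponential gap between
three-variable logic and Tarski's calculus of relations. That calculus has only
binary intermediate results, and the gap does not carry over to Codd's algebra,
into which the translation is polynomial. We know of no earlier superlinear lower
bound for the translation into Codd's algebra. Our construction draws on
alternation over trees \citep{CH82}, on parity gadgets \citep{Imm81,CFI92,BN16},
and on random structures with extension properties \citep{Fagin76}. Treating
separately the negations that involve few values is an idea from unary and guarded
negation \citep{tCS13,BtCO12}.

\medskip
Section~\ref{sec:prelim} recalls the two languages and fixes the measures of size.
Section~\ref{sec:equiv} states the main theorem and gives both translations.
Section~\ref{sec:lower} proves the lower bound for the algebra, and
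Section~\ref{sec:discussion} draws a consequence for SQL and lists what remains
open.

\section{Algebra and Calculus with Null Values}
\label{sec:prelim}

We use the languages of \citet{FT22} under the Standard Name Assumption. Let $\C$
be an infinite set of constants, each denoting itself, and let $\N\notin\C$ be the
null marker. We fix two distinct constants $0,1\in\C$. They are ordinary values
and may occur in the data. An \emph{instance} $\I$ assigns to each relation symbol
$R$ a finite set $\I(R)\subseteq(\C\cup\{\N\})^{\ar(R)}$. We identify a tuple
containing $\N$ with the partial tuple that is undefined at the same positions.

\begin{definition}[The algebra \nRA]
Expressions are built from relation symbols and the singletons $\tup{v}$, for
$v\in\C$, and $\tup{\N}$. The operators are selection $\sigma_{i=v}$ and
$\sigma_{i=j}$, projection $\pi_{i_1,\dots,i_a}$ with $a\ge0$, product $\times$,
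union $\cup$ and difference $-$. A selection keeps the tuples in which the
compared entries are equal and not $\N$. The other operators have their usual set
semantics and treat $\N$ like any other entry. The answer to $e$ on $\I$ is
written $[e]_\I$.
\end{definition}

\begin{definition}[The calculus \FOLe]
Terms are variables, constants and $\N$. Atoms have the form $R(t_1,\dots,t_a)$,
or $t_1=t_2$ with neither term being $\N$. Formulae are built from atoms with
$\neg,\wedge,\vee,\exists,\forall$. They are evaluated on an instance $\I$ over a
non-empty domain $\Delta\subseteq\C$, under a partial assignment $\alpha$ of
elements of $\Delta$ to variables. The term $\N$ and the unassigned variables
evaluate to $\N$. A relational atom is true if the tuple of its values is in
$\I(R)$. An equality is true if both sides have the same value in $\Delta$. The
connectives are classical, and quantifiers range over $\Delta$. The \emph{answer}
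to a formula with ordered free variables $y_1,\dots,y_a$ is the set of tuples in
$(\Delta\cup\{\N\})^a$ obtained by evaluating these variables under the satisfying
assignments.
\end{definition}

Note that $\neg(y=y)$ says that the free variable $y$ is unassigned. We use
$\to$ and $\leftrightarrow$ as abbreviations.

A domain is \emph{admissible} for $\varphi$ and $\I$ if it contains the constants
of $\varphi$ and the non-null values of the relations named in $\varphi$. The
formula is \emph{domain independent} if on every instance all admissible domains
give the same answer. It is \emph{equivalent} to $e$ if moreover this answer is
always $[e]_\I$.

We also use the \emph{safe-range} condition \citep[Section~5.4]{AHV95}, which
guarantees domain independence for closed formulae. It is checked after
eliminating $\forall$ and pushing negations down to atoms and existential
quantifiers. A relational atom \emph{restricts} its variables, and $x=v$ restricts
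$x$. A conjunction restricts what some conjunct restricts, and passes restrictions
along its conjuncts of the form $x=y$. A disjunction restricts what all disjuncts
restrict, a negation restricts nothing, and $\exists x\,\psi$ restricts the
variables other than $x$ that $\psi$ restricts. A closed formula is safe-range if
every quantified variable is restricted by the scope of its quantifier.

\begin{definition}[Size, width and span]
The \emph{size} of an expression or a formula is its number of symbols. Each
occurrence of a relation symbol, constant, variable or column index counts as one
symbol, and punctuation is ignored. The \emph{shared size} of an expression is its
size when each distinct subexpression is written only once and is then referred to
by a name. The \emph{width} of a formula is the largest number of free variables
of a subformula, or $1$ if that number is $0$. Its \emph{span} is one plus the
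number of its distinct constants plus the sum of the arities of its distinct
relation symbols.
\end{definition}

A formula of size $n$ has width and span $O(n)$. Over a fixed finite
\emph{signature}, that is, a fixed finite set of relation symbols and constants,
the span is bounded.

\section{Equivalence of Algebra and Calculus with Optimal Size}
\label{sec:equiv}

The first two propositions give the translations. Both can be computed in time
polynomial in the stated bounds.

\begin{proposition}\label{prop:a2c}
Let $e$ be an \nRA\ expression of size $n$ with $m$ distinct relation symbols, all
of arity at most $r$, where $r\ge1$.
\begin{enumerate}[(i)]
\item There is a domain independent \FOLe\ formula of size $O(r(n+m2^r))$ that is
equivalent to $e$.
\item For every tuple $t$ of the arity of $e$ there is a closed safe-range \FOLe\
formula of size $O(r2^rn)$ that is true in $\I$ if and only if $t\in[e]_\I$.
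\end{enumerate}
These formulae may use the constants $0$ and $1$ even if $e$ does not.
\end{proposition}

\begin{proposition}\label{prop:c2a}
Every domain independent \FOLe\ formula of size $n$, width $k$ and span $s$ is
equivalent to an \nRA\ expression of size $O(nks)$ and shared size $O(nk)$.
\end{proposition}

The next two propositions give the matching lower bounds.

\begin{proposition}\label{prop:a2c-lower}
Let $r\ge1$ and $1\le m\le n$. There is an \nRA\ expression of size $O(n)$, over at
most $m$ relation symbols of arity $r$, such that every equivalent \FOLe\ formula
has size at least $r(n+m2^r)/2$.
\end{proposition}

\begin{proposition}\label{prop:c2a-lower}
Let $K\ge2$, $d\ge3$ and $m\ge1$. There is a domain independent sentence $\Phi$ of
size $O(K+d+m)$, width $K+2$ and span $2m+3$, which uses $m+1$ binary relation
symbols and neither constants nor $\N$, with the following properties. Let $e$ be
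any \nRA\ expression that agrees with $\Phi$ on all null-free instances.
\begin{enumerate}[(i)]
\item The expression $e$ has at least $Km(d-1)/2$ occurrences of relation symbols.
This remains true if intersection, equijoin, left outer equijoin, and selection by
arbitrary Boolean combinations of equalities, inequalities and null tests are
added as primitive operators.
\item Without these additional operators, $e$ has shared size at least $K(d-2)$.
\end{enumerate}
For $m=1$, the sentence $\Phi$ is logically equivalent to a safe-range sentence of
size $O(K+d)$.
\end{proposition}

Together they give the main theorem. In its statement, a lower bound for given
values of the parameters is witnessed by queries whose parameters are at most a
constant times those values.

\begin{theorem}[Codd's theorem with null values and optimal size]\label{th:main}
The algebra \nRA\ and the domain independent fragment of \FOLe\ define the same
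queries, of every arity and including answers with null values. The worst-case
size of a smallest translation of a query of size $n$ is as follows.
\begin{enumerate}[(a)]
\item From algebra to calculus it is $\Theta(r(n+m2^r))$, for $m\le n$ relation
symbols of arity at most $r$, where $m,r\ge1$. In particular it is linear over a
fixed schema.
\item From calculus to algebra it is $\Theta(nks)$, for width $k\le n$ and span
$s\le n$. As a function of $n$ alone it is $\Theta(n^3)$.
\item From calculus to algebra it is $\Theta(n^2)$ over any fixed finite signature
that contains two binary relation symbols, even for safe-range sentences.
\item From calculus to algebra, measured by shared size, it is $\Theta(nk)$ for
width $k\le n$. As a function of $n$ alone it is $\Theta(n^2)$.
\end{enumerate}
The lower bounds in (b), (c) and (d) hold already for classical first-order
sentences on finite databases without nulls.
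\end{theorem}

\begin{proof}
Part (a) is given by Propositions~\ref{prop:a2c} and~\ref{prop:a2c-lower}. The
other upper bounds come from Proposition~\ref{prop:c2a}. For the other lower
bounds apply Proposition~\ref{prop:c2a-lower} with $K=k+1$ and $d=n+2$. Take $m=s$
for (b), take $m=1$ and $k=n$ for (c), and take $m=1$ for (d).
\end{proof}

\subsection{From Algebra to Calculus}

We represent a column by a pair of variables $z=(x,f)$. The \emph{code} of a value
$v\in\C$ is $(v,1)$, and the code of $\N$ is $(0,0)$. Distinct entries have
distinct codes. We write $z\doteq v$ for $x=v\wedge f=1$, we write $z\doteq\N$ for
$x=0\wedge f=0$, and we write $z\doteq z'$ for $x=x'\wedge f=f'$. For a relation
symbol $R$ of arity $a$ and pairs $z_i=(x_i,f_i)$, let
\[
\widehat R(z_1,\dots,z_a)\;=\;
\bigvee_{A\subseteq\{1,\dots,a\}}\Bigl(R(t^A_1,\dots,t^A_a)\wedge
\bigwedge_{i\in A}f_i=1\wedge\bigwedge_{i\notin A}z_i\doteq\N\Bigr),
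\]
where $t^A_i$ is $x_i$ for $i\in A$ and is $\N$ otherwise. This is the only place
where sets of null positions are enumerated.

\begin{definition}[Coded translation]
For an expression $e$ and a list $\bar z$ of $\ar(e)$ pairs of distinct variables,
the formula $T(e,\bar z)$ is defined by
\begin{align*}
T(R,\bar z)&=\widehat R(\bar z),\\
T(\tup{v},z)&=(z\doteq v)\qquad\text{for }v\in\C\cup\{\N\},\\
T(\sigma_{i=v}e,\bar z)&=T(e,\bar z)\wedge z_i\doteq v,\\
T(\sigma_{i=j}e,\bar z)&=T(e,\bar z)\wedge z_i\doteq z_j\wedge f_i=1,\\
T(\pi_{i_1,\dots,i_a}e,\bar z)&=\exists\bar w\,\Bigl(T(e,\bar w)\wedge
   \bigwedge_{j=1}^a z_j\doteq w_{i_j}\Bigr)\qquad\text{with $\bar w$ fresh},\\
T(e_1\times e_2,\bar z_1\bar z_2)&=T(e_1,\bar z_1)\wedge T(e_2,\bar z_2),\\
T(e_1\cup e_2,\bar z)&=T(e_1,\bar z)\vee T(e_2,\bar z),\\
T(e_1-e_2,\bar z)&=T(e_1,\bar z)\wedge\neg T(e_2,\bar z).
\end{align*}
\end{definition}

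\begin{lemma}\label{lem:T}
Let $e$ be as in Proposition~\ref{prop:a2c}.
\begin{enumerate}[(i)]
\item Let $\Delta$ be admissible for $T(e,\bar z)$ and contain $0$ and $1$. An
assignment defined on all of $\bar z$ satisfies $T(e,\bar z)$ if and only if it
maps $\bar z$ to the code of a tuple in $[e]_\I$.
\item The formula $T(e,\bar z)$ restricts all variables of $\bar z$, and each of
its quantified variables is restricted by the scope of its quantifier.
\item We have $\ar(e)\le rn$. If each $\widehat R(\bar z)$ is counted as an atom,
then $T(e,\bar z)$ has size $O(rn)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) by induction on $e$.

For (i), the disjunct of $\widehat R$ indexed by $A$ defines the codes of the
tuples of $\I(R)$ whose non-null positions are exactly $A$. Singletons and products
are immediate. In a selection, the added conjuncts say that the compared entries
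are equal and not null. In a projection, the code of every tuple in the answer to
the operand is available in $\Delta$. Union and difference are correct because
each tuple has exactly one code and distinct tuples have distinct codes.

For (ii), every disjunct of $\widehat R$ restricts all its variables, and so does
$z\doteq v$. In a projection, $T(e,\bar w)$ restricts $\bar w$, and the equalities
pass the restriction to $\bar z$. In a difference, the first conjunct restricts
$\bar z$, and pushing the negation inwards does not alter the scope of any
quantifier. The remaining cases are immediate.

For (iii), let $P(e)$ be the sum of the arities of the operands of all projections
in $e$, and write $|e|$ for the size of $e$. We claim that
$P(e)+\ar(e)\le r|e|$. This holds for relation symbols and singletons. Selections
do not change the left side, and at a binary operator it is at most the sum of the
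values for the two operands. A projection with $a$ indices increases the left side
by exactly $a$, and the size by more than $a$. This proves the claim. The
translation has $2P(e)$ quantifiers. Apart from these, each symbol of $e$
contributes $O(r)$ symbols.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:a2c}]
For (ii), take
\[
\neg(0=1)\wedge\exists\bar z\,\Bigl(T(e,\bar z)\wedge\bigwedge_i z_i\doteq t_i\Bigr).
\]
The first conjunct only ensures that every admissible domain contains $0$ and $1$.
By Lemma~\ref{lem:T} the formula is correct and safe-range. It contains at most
$n$ copies of the formulae $\widehat R$, each of size $O(r2^r)$.

For (i), take
\[
Q(\bar y)=\neg(0=1)\wedge\exists\bar z\,\Bigl(T(e,\bar z)\wedge\bigwedge_i
\bigl((f_i=1\wedge y_i=x_i)\vee(f_i=0\wedge\neg(y_i=y_i))\bigr)\Bigr).
\]
The last conjunction says that $\bar z$ is the code of the possibly partial tuple
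$\bar y$. Hence the answer to $Q$ is $[e]_\I$ over every admissible domain.

It remains to remove the repeated copies of the formulae $\widehat R$. Regard them
as atoms, rename the bound variables apart, and put $Q$ in prenex form. This gives
a prefix $\Pi$ and a matrix $\mu$ of total size $O(rn)$. Let
$\widehat R_1(\bar z_1),\dots,\widehat R_L(\bar z_L)$ list the occurrences of these
atoms, so that $L\le n$. All their variables are bound in $\Pi$. Let $\mu'$ be
obtained from $\mu$ by replacing the $j$-th occurrence with $b_j=1$, for a fresh
variable $b_j$. Consider
\[
\Pi\;\exists b_1\cdots b_L\,\Bigl(\mu'\wedge\bigwedge_{R}\forall\bar u\,\forall b\,
\Bigl(\bigvee_{j:\,R_j=R}(\bar u\doteq\bar z_j\wedge b=b_j)\;\to\;
\bigl(b=1\leftrightarrow\widehat R(\bar u)\bigr)\Bigr)\Bigr),
\]
where $R$ ranges over the relation symbols of $e$. The conjunction over $R$ says
exactly that, for every $j$, we have $b_j=1$ if and only if
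$\widehat R_j(\bar z_j)$ holds. Such values $b_j$ exist because the domain contains
$0$ and $1$. So this formula has the same answer as $Q$ over every admissible
domain. It contains two copies of each $\widehat R$ and $O(rn)$ other symbols.
\end{proof}

\begin{example}
Let $\I(\texttt{r})=\{\tup{\texttt{a},\texttt{a}},\tup{\texttt{b},\N}\}$ and
$e=\pi_2\texttt{r}$. Then $T(e,z)$ is
$\exists w_1w_2\,(\widehat{\texttt{r}}(w_1,w_2)\wedge z\doteq w_2)$, which holds for
$z=(\texttt{a},1)$ and for $z=(0,0)$. The formula $Q(y)$ holds when $y$ is
\texttt{a} and when $y$ is unassigned. Its answer is
$\{\tup{\texttt{a}},\tup{\N}\}$, as in SQL.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:a2c-lower}]
Let $R_1,\dots,R_m$ have arity $r$. The product of $n$ copies of $R_1$ has arity
$rn$, so an equivalent formula has $rn$ free variables.

Now let $\varphi$ be equivalent to $\pi_\emptyset R_1\cup\dots\cup\pi_\emptyset R_m$.
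It is closed, so every variable has a value whenever an atom is evaluated. Fix $j$
and $A\subseteq\{1,\dots,r\}$. Suppose that no $R_j$-atom of $\varphi$ has the term
$\N$ at exactly the positions outside $A$. Take the empty instance, and the
instance whose only tuple is in $R_j$ and has $0$ on $A$ and $\N$ elsewhere. Over a
common admissible domain, every atom of $\varphi$ is evaluated in the same way in
both. This is impossible, since $\varphi$ must distinguish them. Hence $\varphi$ has
at least $m2^r$ atoms, each with more than $r$ symbols.

One of the two expressions therefore requires size at least
$\max(rn,rm2^r)\ge r(n+m2^r)/2$.
\end{proof}

\subsection{From Calculus to Algebra}

The definable null test $e-\sigma_{i=i}e$ repeats its operand, so nesting it would
be costly. We arrange the translation so that only relation symbols and the active
domain are ever repeated.

\begin{proof}[Proof of Proposition~\ref{prop:c2a}]
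Let $\varphi$ be the formula. Eliminate $\wedge$ and $\forall$ by duality, and drop
vacuous quantifiers. This preserves the width and increases the size by a constant
factor. Let $D$ be the union of $\tup{\N}$, $\tup{0}$, the singletons of the
constants of $\varphi$, and all $\pi_iR$ for $R$ in $\varphi$ and
$1\le i\le\ar(R)$. It has size $O(s)$, and $[D]_\I=\Delta\cup\{\N\}$ for an
admissible domain $\Delta$. Write $D^a$ for the $a$-fold product, with
$D^0=\pi_\emptyset\tup{\N}$.

Fix an order on the variables that extends the order of the free variables of
$\varphi$. For each subformula $\psi$ we build an expression $e_\psi$ that computes
its answer over $\Delta$. Let $a\le k$ be the number of free variables of $\psi$.

\begin{description}
\item[$R(t_1,\dots,t_l)$.] Subtract from $R$, one after another, the tuples that
violate each argument. If $t_i$ is a constant $v$, these are $R-\sigma_{i=v}R$. If
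$t_i$ is $\N$, they are $\sigma_{i=i}R$. If $t_i$ is a variable that first occurs
at a position $j<i$, they are
$(\sigma_{i=i}R\cup\sigma_{j=j}R)-\sigma_{i=j}R$. Thus a repeated variable may be
null at all of its positions. Then project on the first occurrences of the
variables. The result has size $O(l+1)$.

\item[$t_1=t_2$.] Proceed in the same way with $\sigma_{1=2}(D\times D)$ in place
of $R$. The result has size $O(s)$.

\item[$\neg\chi$.] Take $D^a-e_\chi$.

\item[$\chi_1\vee\chi_2$.] Multiply each $e_{\chi_i}$ by one copy of $D$ for each
free variable of $\psi$ that is not free in $\chi_i$. Put the columns in order by a
projection, and take the union.

\item[$\exists x\,\chi$.] If $x$ corresponds to column $i$ of $e_\chi$, take
$\sigma_{i=i}e_\chi$ and project out that column. The selection prevents $\N$ from
serving as a witness.
\end{description}

Each case follows the corresponding clause of the semantics, so $e_\varphi$
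computes the answer to $\varphi$ over $\Delta$. By domain independence it is
equivalent to $\varphi$. Each connective or quantifier uses the translation of each
of its immediate subformulae once, and adds $O(k)$ copies of $D$ and $O(k)$ other
symbols. The size is therefore $O(nks)$. If $D$ is written only once, it is
$O(nk+s)=O(nk)$.
\end{proof}

\section{Sentences without Short Algebra Expressions}
\label{sec:lower}

This section proves Proposition~\ref{prop:c2a-lower}. Fix $K\ge2$, $d\ge3$ and
$m\ge1$. We build two instances that differ in one bit. The bit is a sum of
contributions from $K$ values, and it is recursively split into shares along a tree
of height $d$. A difference that compares $K$ suitable values can follow the
discrepancy one level down the tree. A difference that compares fewer loses track
of it. An expression must therefore contain about $d$ differences whose operands
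both produce $K$ such values.

\subsection{The sentences}

The signature consists of binary relation symbols $E,F_1,\dots,F_m$. Let $F(u,v)$
abbreviate $\bigvee_{j=1}^mF_j(u,v)$, and let $\bar x=x_1,\dots,x_K$. Define
\begin{align*}
\gamma(\bar x)&=\forall u\,\forall v\,\Bigl(\bigvee_{i<K}(u=x_i\wedge v=x_{i+1})
   \to F(u,v)\Bigr),\\
\psi_0(y,\bar x)&=\exists z\,\Bigl(E(y,z)\wedge\forall u\,
   \Bigl(\bigvee_{i\le K}u=x_i\to F(z,u)\Bigr)\Bigr),\\
\psi_{h+1}(y,\bar x)&=\exists z\,\bigl(E(y,z)\wedge
   \neg\exists y\,(E(z,y)\wedge\neg\psi_h(y,\bar x))\bigr),\\
\Phi&=\exists\bar x\,\bigl(\gamma(\bar x)\wedge
   \exists y\,(\psi_d(y,\bar x)\wedge\neg\exists z\,E(z,y))\bigr).
\end{align*}
The abbreviation $F$ is used twice. So $\Phi$ has size $O(K+d+m)$, width $K+2$ and
span $2m+3$.

Replace $\gamma$ by $\bigwedge_{i<K}F(x_i,x_{i+1})$, and replace the universally
quantified subformula of $\psi_0$ by $\bigwedge_{i\le K}F(z,x_i)$. The resulting
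sentence $\Phi'$ is logically equivalent to $\Phi$ and has size $O(Km+d)$. It is
safe-range: the chain of $F$-atoms restricts $\bar x$, and every other quantified
variable is restricted by an $E$-atom. Hence $\Phi$ is domain independent.

From now on fix an expression $e$, possibly with the additional operators, that
agrees with $\Phi$ on null-free instances. Fix also an index $j\in\{1,\dots,m\}$.
Choose an integer $q\ge K$ that is at least the arity of every subexpression of
$e$, and at least twice the number of occurrences of relation symbols in $e$.

\subsection{Two instances}

Let $M$ be a large integer. We use a tree with two kinds of nodes, \emph{bit nodes}
and \emph{sharings}. The root $\rho$ is a bit node of height $d$. A bit node of
height $h\ge1$ has $M$ children, called its sharings. Each such sharing $\tau$ has
$q+1$ children $\tau_0,\dots,\tau_q$, which are bit nodes of height $h-1$. The bit
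nodes of height $0$ are the leaves.

A \emph{subtree} is a set of nodes that contains $\rho$, is closed under parents,
and contains all children of each sharing in it. A \emph{labelling} of a subtree
$S$ is a map $\lambda$ from the bit nodes of $S$ to the two-element field $\GF$
such that
\[
\lambda(u)=\lambda(\tau_0)+\dots+\lambda(\tau_q)
\qquad\text{for every sharing $\tau\in S$ with parent $u$.}
\]
A sum of labellings of $S$ is again a labelling of $S$.

Let $X$ be the disjoint union of sets $X_1,\dots,X_K$, each of size $M$. For
$b\in\{0,1\}$ put $\beta^b_1=b$, and put $\beta^b_i=0$ for $i>1$.

\begin{lemma}[Generic labellings]\label{lem:generic}
If $M$ is large enough, then for each $b\in\{0,1\}$ there are labellings
$\lambda^b_x$ of the whole tree, one for each $x\in X$, such that
$\lambda^b_x(\rho)=\beta^b_i$ for $x\in X_i$ and the following hold.
\begin{description}
\item[(G1)] Let $u$ be a bit node of positive height, and let $Y\subseteq X$ with
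$|Y|\le q$. For each $x\in Y$ let $c_x\in\GF^{q+1}$ have coordinate sum
$\lambda^b_x(u)$. Then at least $q$ sharings $\tau$ of $u$ satisfy
$(\lambda^b_x(\tau_0),\dots,\lambda^b_x(\tau_q))=c_x$ for all $x\in Y$.
\item[(G2)] Let $S$ be a subtree with at most $qd$ sharings, let $i\le K$, and let
$\mu$ be a labelling of $S$ with $\mu(\rho)=\beta^b_i$. Then $\lambda^b_x$ extends
$\mu$ for at least $q$ elements $x\in X_i$.
\end{description}
\end{lemma}

\begin{proof}
Choose the labellings independently, from the root downwards. At each sharing,
choose the labels of the children uniformly among the $2^q$ vectors with the
required sum.

For (G1), fix $u$, $Y$ and arbitrary vectors $c_x$, and condition on the labels at
$u$. If the sums are wrong, nothing is required. Otherwise the $M$ sharings of $u$
succeed independently, each with probability $2^{-q|Y|}$. For (G2), the $M$
elements of $X_i$ succeed independently, each with probability at least
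$\epsilon=2^{-q^2d}$. In both cases the probability of fewer than $q$ successes is
at most $qM^q(1-\epsilon)^{M-q}$.

The numbers $q$, $d$ and $K$ are fixed, and the tree has size polynomial in $M$. A
subtree is determined by its sharings. So there are only polynomially many choices
of $(u,Y,(c_x)_{x\in Y})$ and of $(S,i,\mu)$. For large $M$ the union bound gives a
total failure probability below $1$.
\end{proof}

Fix such an $M$ and such labellings. A \emph{port} at a leaf $u$ is a pair
$(u,\bar a)$ with $\bar a\in\GF^K$ and $a_1+\dots+a_K=0$. Let $U$ be the disjoint
union of the nodes of the tree, the ports and $X$. We identify the elements of $U$
with distinct constants that do not occur in $e$.

\begin{definition}[The instances $\I_0$ and $\I_1$]
In $\I_b$ the relation $E$ has an edge from each node of the tree to each of its
children, and from each leaf to each of its ports. The relation $F_j$ consists of
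\begin{itemize}
\item all pairs in $X_i\times X_{i+1}$, for $i<K$;
\item all pairs $((u,\bar a),x)$ such that $(u,\bar a)$ is a port, $x\in X_i$ for
some $i$, and $\lambda^b_x(u)=a_i$.
\end{itemize}
All other relations are empty.
\end{definition}

\begin{lemma}\label{lem:separate}
The sentence $\Phi$ is true in $\I_0$ and false in $\I_1$.
\end{lemma}

\begin{proof}
Let $\bar x\in X_1\times\dots\times X_K$ and $\lambda=\sum_i\lambda^b_{x_i}$. We
show by induction on $h$ that, for a bit node $u$ of height $h$, the formula
$\psi_h(u,\bar x)$ holds in $\I_b$ if and only if $\lambda(u)=0$.

For a leaf $u$, a port $(u,\bar a)$ has an edge to every $x_i$ exactly when
$a_i=\lambda^b_{x_i}(u)$ for all $i$. Such a port exists if and only if
$\lambda(u)=0$. For $h\ge1$, the induction hypothesis shows that
$\psi_h(u,\bar x)$ holds exactly when $\lambda$ vanishes on all children of some
sharing of $u$. This implies $\lambda(u)=0$. Conversely, if $\lambda(u)=0$, then
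(G1) with $c_{x_i}=(\lambda^b_{x_i}(u),0,\dots,0)$ gives such a sharing.

Since $\lambda(\rho)=b$, any such $\bar x$ together with $y=\rho$ witnesses $\Phi$
in $\I_0$.

Suppose that $\bar x$ and $y$ witness $\Phi$ in $\I_1$. Then $y$ has an
$E$-successor and no $E$-predecessor, so $y=\rho$. Unfolding $\psi_d$ down the tree,
we reach a leaf that satisfies $\psi_0$. So some port has an edge to every $x_i$,
and every $x_i$ lies in $X$. Then $\gamma(\bar x)$ forces $x_i\in X_i$ for all $i$.
The first part of the proof now gives $\lambda(\rho)=0$, whereas
$\lambda(\rho)=1$.
\end{proof}

\subsection{Matchings}

Let $W\subseteq U$ with $|W|\le q$. We write $S(W)$ for the least subtree that
contains the tree nodes in $W$ and the leaves of the ports in $W$. Each element of
$W$ contributes only the sharings on one path from the root. So $S(W)$ has at most
$qd$ sharings, and at most $q$ of them have the same parent.

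Call a bit node of $S(W)$ \emph{idle} if none of its sharings is in $S(W)$. Every
sharing in $S(W)$ has an idle child, because it has $q+1$ children and the at most
$q$ paths pass through at most $q$ of them.

\begin{definition}[Matching]\label{def:matching}
Let $b\in\{0,1\}$ and $1\le h\le d-1$. A map $p\colon W\to U$, where $W\subseteq U$
and $|W|\le q$, is a \emph{matching of level $h$ from $\I_b$} if there are
\begin{itemize}
\item an injection $\eta$ of $S(W)$ into the tree that fixes $\rho$ and commutes
with taking parents, and
\item labellings $g_1,\dots,g_K$ of $S(W)$, with $g_1(\rho)=1$ and $g_i(\rho)=0$ for
$i>1$,
\end{itemize}
such that the following hold.
\begin{description}
\item[(M1)] The map $p$ agrees with $\eta$ on tree nodes, and it maps $W\cap X_i$
injectively into $X_i$. On ports it is given by
$p(u,\bar a)=(\eta(u),(a_i+g_i(u))_{i\le K})$.
\item[(M2)] For all $i$, all $x\in W\cap X_i$ and all bit nodes $u\in S(W)$,
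\[
\lambda^{1-b}_{p(x)}(\eta(u))=\lambda^b_x(u)+g_i(u).
\]
\item[(M3)] The labelling $g=g_1+\dots+g_K$ vanishes on all bit nodes of $S(W)$ of
height less than $h$.
\end{description}
\end{definition}

Since $h\ge1$, the labelling $g$ vanishes on leaves, so the formula in (M1) does
give a port. A matching of level $h$ is also a matching of every smaller positive
level. The empty map is a matching of level $d-1$.

\begin{lemma}\label{lem:basic}
A matching from $\I_b$ is a partial isomorphism from $\I_b$ to $\I_{1-b}$. Its
restrictions are matchings of the same level. Its inverse is a matching of the same
level from $\I_{1-b}$.
\end{lemma}

\begin{proof}
By (M1), $p$ is injective and respects the division of $U$ into tree nodes, ports
and the sets $X_i$. It preserves and reflects $E$, because $\eta$ is injective,
fixes $\rho$ and commutes with taking parents. It preserves and reflects $F_j$
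inside $X$. For a port $(u,\bar a)\in W$ and $x\in W\cap X_i$, condition (M2) shows
that $\lambda^b_x(u)=a_i$ if and only if
$\lambda^{1-b}_{p(x)}(\eta(u))=a_i+g_i(u)$. So it also preserves and reflects the
remaining $F_j$-edges.

For a restriction of $p$, restrict $\eta$ and the $g_i$. For the inverse, note that
$\eta$ preserves heights and maps the children of a sharing onto the children of
its image. Hence $\eta(S(W))=S(p(W))$, and $\eta^{-1}$ together with the labellings
$g_i\circ\eta^{-1}$ satisfies the definition.
\end{proof}

The next two lemmata contain the main idea. A matching can always be extended at
the cost of one level, and all lost levels are recovered when few elements of $X$
remain.

\begin{lemma}[Extension]\label{lem:extend}
Let $p$ be a matching of level $h+1$ with domain $W$, where $h\ge1$. If
$W\subseteq W'\subseteq U$ and $|W'|\le q$, then $p$ extends to a matching of level
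$h$ with domain $W'$.
\end{lemma}

\begin{proof}
Let $p$ be a matching from $\I_b$, and put $S=S(W)$ and $S'=S(W')$. We first extend
$\eta$ and the $g_i$ to $S'$, keeping (M2) for the elements of $W\cap X$. We process
the sharings in $S'\setminus S$ from the root downwards.

Let $\tau$ be such a sharing, and let $u$ be its parent, on which $\eta$ and the
$g_i$ are already defined. Choose a child $v$ of $\tau$ that is idle in $S'$. For
every $i$, set $g_i(v)=g_i(u)$, and set $g_i$ to $0$ on the other children of
$\tau$. This satisfies the labelling equation at $\tau$. For $x\in W\cap X_i$ let
\[
c_{p(x)}=\bigl(\lambda^b_x(\tau_l)+g_i(\tau_l)\bigr)_{0\le l\le q}.
\]
Its coordinate sum is $\lambda^b_x(u)+g_i(u)$, which equals
$\lambda^{1-b}_{p(x)}(\eta(u))$ by (M2). By (G1) for $1-b$, at least $q$ sharings of
$\eta(u)$ realise all these vectors. At most $q-1$ sharings of $\eta(u)$ are already
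in the image of $\eta$. Choose an unused one $\tau'$ that realises the vectors, and
set $\eta(\tau)=\tau'$ and $\eta(\tau_l)=\tau'_l$ for all $l$.

We check (M3) for level $h$. It holds on $S$. Let $v\in S'\setminus S$ be a bit
node with $g(v)=1$. Then $v$ is the chosen child of a new sharing, and the parent
$u$ of that sharing has $g(u)=1$. The node $u$ is not idle in $S'$. All new bit
nodes on which $g$ is $1$ are idle in $S'$, so $u\in S$. Hence $u$ has height at
least $h+1$, and $v$ has height at least $h$.

Next take the elements $x\in(W'\setminus W)\cap X_i$ one at a time, for each $i$.
The map $(\lambda^b_x+g_i)\circ\eta^{-1}$ is a labelling of the subtree $\eta(S')$,
which has at most $qd$ sharings. Its value at the root is
$\beta^b_i+g_i(\rho)=\beta^{1-b}_i$. By (G2) for $1-b$, at least $q$ elements of
$X_i$ realise this labelling. Let $p(x)$ be one that is not yet used. Then (M2)
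holds for $x$.

Finally, define $p$ on the new tree nodes and ports by (M1).
\end{proof}

\begin{lemma}[Recovery]\label{lem:recover}
A matching whose domain contains fewer than $K$ elements of $X$ is a matching of
level $d-1$.
\end{lemma}

\begin{proof}
Let $W$ be the domain, and choose $i$ with $W\cap X_i=\emptyset$. Define $g^*$ on
the bit nodes of $S(W)$ to be $1$ at $\rho$, to be $1$ at one idle child of each
sharing of $\rho$ in $S(W)$, and to be $0$ elsewhere. Since the chosen children are
idle, $g^*$ is a labelling of $S(W)$. It vanishes at all heights less than $d-1$.

Replace $g_i$ by $g_i+g+g^*$. Both $g$ and $g^*$ are $1$ at the root and $0$ at the
leaves. So the values of $g_i$ at the root and at the leaves do not change, and (M1)
still holds. Condition (M2) puts no constraint on $g_i$, as $W\cap X_i$ is empty.
The new sum of the $K$ labellings is $g^*$, which gives (M3) for level $d-1$.
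\end{proof}

\subsection{Counting the symbols of an expression}

On $\I_0$ and $\I_1$, every entry of a tuple computed by a subexpression of $e$ is
an element of $U$, a constant of $e$, or $\N$. We write $U(t)$ for the set of
entries of $t$ that lie in $U$. A matching $p$ whose domain contains $U(t)$ acts on
$t$ entry by entry, fixing $\N$ and the constants of $e$. This action is injective,
so it preserves the outcome of every equality, inequality and null test in $e$.

For a subexpression $e'$, let $\ell(e')$ be its number of occurrences of relation
symbols, and let $\#(e')$ be its number of occurrences of $F_j$. Call an occurrence
of a difference or of an outer join \emph{heavy} if both its operands $e_1,e_2$
satisfy $\#(e_i)\ge K/2$. Let $w(e')$ be the number of heavy occurrences in $e'$.

\begin{lemma}[Transfer of answers]\label{lem:transfer}
Suppose that $w(e)\le d-3$. Let $e'$ be a subexpression of $e$, let $b\in\{0,1\}$,
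and let $t\in[e']_{\I_b}$. There is a set $W$ with
\[
U(t)\subseteq W\subseteq U,\qquad |W|\le2\ell(e'),\qquad |W\cap X|\le2\#(e'),
\]
such that $p(t)\in[e']_{\I_{1-b}}$ for every matching $p$ of level $w(e')+1$ from
$\I_b$ whose domain contains $W$.
\end{lemma}

\begin{proof}
We use induction on $e'$, for both values of $b$ together, and call $W$ a
\emph{support} of $t$. Every support has at most $q$ elements. Recall that a
matching of level $w(e')+1$ also has the level required for each operand of $e'$.

\begin{description}
\item[Relation symbols and singletons.] Take $W=U(t)$ and apply
Lemma~\ref{lem:basic}. The bounds hold because the non-empty relations are binary
and only $F_j$ contains elements of $X$.

\item[Selection, projection and union.] Take a support of a tuple of an operand
from which $t$ arises.

\item[Product, intersection and join.] Take the union of supports of two tuples of
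the operands from which $t$ arises. The same applies to a tuple of an outer join
that arises from two joining tuples.

\item[Difference, and padded tuples of an outer join.] Let $e_1,e_2$ be the
operands. A \emph{partner} of a tuple of $e_1$ is an identical tuple in the case of
a difference, and a tuple that joins with it in the case of an outer join. The
tuple $t$ is a tuple $t_1\in[e_1]_{\I_b}$, possibly padded with nulls, that has no
partner in $[e_2]_{\I_b}$.

Let $W$ be a support of $t_1$, and let $p$ be a matching as in the statement. Then
$p(t_1)\in[e_1]_{\I_{1-b}}$. Suppose that $p(t_1)$ has a partner
$t_2\in[e_2]_{\I_{1-b}}$, and let $W_2$ be a support of $t_2$. Put
$V=p(W)\cap W_2$, and let $p_0$ be the restriction of $p^{-1}$ to $V$. By
Lemma~\ref{lem:basic}, $p_0$ is a matching of level $w(e')+1$ from $\I_{1-b}$.

We claim that $p_0$ has level $w(e_2)+2$. If the operator is heavy, this follows
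from $w(e')\ge w(e_2)+1$. Otherwise
\[
|V\cap X|\le2\min(\#(e_1),\#(e_2))<K,
\]
so Lemma~\ref{lem:recover} gives $p_0$ the level $d-1\ge w(e_2)+2$.

By Lemma~\ref{lem:extend}, $p_0$ extends to a matching $p_1$ of level $w(e_2)+1$
with domain $W_2$. Hence $p_1(t_2)\in[e_2]_{\I_b}$. Every element of $U$ in the
compared columns of $p(t_1)$ and $t_2$ lies in $V$, and $p_1$ inverts $p$ on $V$. So
$p_1(t_2)$ is a partner of $t_1$, a contradiction. Thus $p(t_1)$ has no partner, and
$p(t)\in[e']_{\I_{1-b}}$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:c2a-lower}]
The claims about the form of $\Phi$ were checked when it was defined. By
Lemma~\ref{lem:separate}, the empty tuple belongs to $[e]_{\I_0}$ and does not
belong to $[e]_{\I_1}$.

(i) Suppose that $w(e)\le d-3$, and let $W$ be a support of the empty tuple in
$[e]_{\I_0}$. The empty map has level $d-1\ge w(e)+2$. By Lemma~\ref{lem:extend} it
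extends to a matching of level $w(e)+1$ with domain $W$. Lemma~\ref{lem:transfer}
then puts the empty tuple in $[e]_{\I_1}$, a contradiction. Hence
$w(e)\ge d-2\ge1$.

A subexpression with $\#(e')<K/2$ has no heavy occurrence. We show by induction
that every other subexpression satisfies
\[
\#(e')\ge(w(e')+1)K/2.
\]
This is clear when $w(e')=0$, and unary operators change neither side. Let $e'$ have
two operands $e_1,e_2$. If both satisfy $\#(e_i)\ge K/2$, then
\[
\#(e')\ge(w(e_1)+w(e_2)+2)K/2\ge(w(e')+1)K/2.
\]
Otherwise the top operator is not heavy, and all heavy occurrences lie in one
operand, to which the induction hypothesis applies.

So $F_j$ occurs at least $(d-1)K/2$ times in $e$. The index $j$ was arbitrary, and
summing over $j$ gives (i).

(ii) Now let $e$ use only the operators of \nRA. Call a projection \emph{long} if it
has at least $K$ indices. Let $\delta(e')$ be the largest number of long projections
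on a branch of the syntax tree of $e'$. Suppose that $\delta(e)\le d-3$. We show by
induction on the subexpression $e'$, for both values of $b$, that
\[
t\in[e']_{\I_b}\quad\text{implies}\quad p(t)\in[e']_{\I_{1-b}}
\]
for every matching $p$ of level $\delta(e')+1$ from $\I_b$ whose domain contains
$U(t)$.

Relation symbols are covered by Lemma~\ref{lem:basic}. Singletons, selections,
products and unions are immediate. For a difference, apply the induction hypothesis
to $p$ for the first operand and to $p^{-1}$ for the second.

Let $e'$ be a projection of $e_1$, and let $t$ arise from $t_1\in[e_1]_{\I_b}$. The
restriction of $p$ to $U(t)$ has level $\delta(e_1)+2$. For a long projection this
holds because $\delta(e')=\delta(e_1)+1$. Otherwise $|U(t)|<K$, and it holds by
Lemma~\ref{lem:recover}. Since $|U(t_1)|\le q$, Lemma~\ref{lem:extend} extends this
restriction to a matching $p_1$ of level $\delta(e_1)+1$ on $U(t_1)$. Then
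$p_1(t_1)\in[e_1]_{\I_{1-b}}$, and this tuple projects to $p(t)$.

Applied to $e$, the empty tuple and the empty map, the implication gives a
contradiction. So some branch of $e$ contains at least $d-2$ long projections. These
are roots of distinct subexpressions, so each is written out even with sharing, and
each has at least $K$ indices.
\end{proof}

\section{Discussion and Further Work}
\label{sec:discussion}

We have determined the worst-case cost of both directions of Codd's theorem with SQL
null values, up to constant factors. Keeping the null out of the domain costs a
factor $2^r$ for each distinct relation symbol of arity $r$, and nothing exponential
in the rest of the query. The cost of the opposite direction has nothing to do with
nulls: it comes from rebuilding the candidate values of the variables at each
negation.

The lower bound has a direct reading in SQL. For $m=1$, each quantifier of $\Phi'$
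can be replaced by a scan of the table that restricts its variable. This gives a
first-order SQL query of size $O(K+d)$, with nested \texttt{EXISTS} and
\texttt{NOT EXISTS} subqueries, that agrees with $\Phi$ on null-free instances. Its
innermost subquery refers to the $K$ outermost values. By
Proposition~\ref{prop:c2a-lower}, any unnesting of this query into an algebra
expression has $\Omega(Kd)$ occurrences of tables, even if equijoins and left outer
equijoins are available. The statement concerns the length of the expression, and it
gives no bound on evaluation time.

Two questions about the safe-range fragment remain open here. Our cubic lower bound
uses sentences that are domain independent but not safe-range as written. For
safe-range formulae over growing signatures, our bounds are $\Omega(n^2)$ and
$O(n^3)$. In the other direction, our safe-range translation is linear over every
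fixed schema, but it multiplies $n$ by $2^r$, and we do not know whether the additive
bound of Proposition~\ref{prop:a2c}(i) can be reached with safe-range formulae.
Finally, all our results are for set semantics. It would be interesting to find the
optimal sizes for the versions of Codd's theorem over bags and semirings
\citep{BKN25}.

\end{document}
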